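\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\kl}{kl}

\title{Worst-case coverage of uncorrected\\ directional confidence bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence intervals for the number of positive parameters among $n$, obtained from independent $p$-values by partial conjunction tests in each direction. The usual interval spends $\alpha/2$ on each side. Heller and Solari conjectured that, for continuous exponential families and a large class of combining functions, spending $\alpha$ on each side still gives coverage $1-\alpha$. We show that this is false for the class of monotone symmetric combining functions, and we measure the failure. With $0<t<n$ positive parameters, coverage holds for the whole class and all $p$-values with monotone densities if and only if $\alpha^{1/t}+\alpha^{1/(n-t)}\le 1$. For a fixed exponential family that satisfies a mild tail condition, there are two possibilities. If its two tails are not of comparable length, as for exponential lifetimes, the worst non-coverage over $n$, the parameters and the class is exactly $2\alpha-\alpha^2$. If they are comparable, it is $\alpha+O(\alpha^K)$ for every $K$ as $\alpha\to0$. For normal statistics, coverage can fail whenever $(1-\alpha)^{n-1}<\alpha$, and for sufficiently small $\alpha$ this threshold is exact. Our counterexamples combine $p$-values by their maximum.
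\end{abstract}

\section{Introduction}

Suppose that $n$ independent studies have real effects $\theta_1,\ldots,\theta_n$, and that we want a confidence interval for $n^+=|\{i:\theta_i>0\}|$. Partial conjunction (PC) tests at level $\alpha$ give a lower confidence bound $l^+_\alpha$ for $n^+$ \citep{BH08,BHY09}. The same tests in the opposite direction give a lower bound $l^-_\alpha$ for $n-n^+$. By the Bonferroni inequality, $[l^+_{\alpha/2},\,n-l^-_{\alpha/2}]$ has coverage at least $1-\alpha$. \citet{Jaljuli23} recommend reporting such bounds in systematic reviews.

There is reason to think that halving the level is wasteful. The lower end is most likely to err when the positive effects are huge and the others are zero. The upper end is most likely to err when the positive effects are tiny and the others are hugely negative. No parameter vector is of both kinds. \citet{HS24} proved that the level need not be halved if the PC tests are modified to condition on the observed signs. In \S~E.1 of their supplement they conjectured that the modification is typically unnecessary, so that the \emph{uncorrected interval} satisfies
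\begin{equation}\label{eq-conj}
\Err:=\mP_\theta\big(n^+\notin[l^+_\alpha,\,n-l^-_\alpha]\big)\le\alpha .
\end{equation}
The conjecture is made for continuous statistics from one-dimensional exponential families, and for a large but unspecified class of PC $p$-values.

In this work we examine \eqref{eq-conj} for the class that they use for their other results: the PC $p$-values built from a monotone and symmetric combining function. It contains the methods of Fisher, Stouffer, Simes and Bonferroni, and the maximum $p$-value.

\subsection{Earlier results on the factor of two}

For decisions on individual signs, \citet{Bauer86} showed that a Bonferroni procedure need not pay for the second direction when the conclusions are $\theta_i>0$ or $\theta_i\le0$. For independent statistics with monotone likelihood ratio, \citet{Shaffer80} and \citet{Finner99} showed that directional decisions can be added to stepwise two-sided procedures at no cost. These results make \eqref{eq-conj} plausible.

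Two earlier results bear directly on it. First, \citet{HS24} gave an example with $n=2$ and two-point $p$-values in which $\Err=2\alpha(1-\alpha)$. This example lies outside the setting of their conjecture. Second, \citet{DSD26} studied the null hypothesis that fewer than $r$ effects are positive and fewer than $r$ are negative. For normal statistics, the Bonferroni or \v{S}id\'ak combination, and $r>(n+1)/2$, they showed that the factor of two can be dropped. For those tests this gives \eqref{eq-conj} when $n^+=n/2$.

The factor of two is known to be nearly necessary for testing $\theta=0$ in both directions \citep{Owen09}, and \citet{DSD26} give examples with small $r$ where a correction is needed. Those examples rely on zero effects being null in both directions at once. In \eqref{eq-conj} each effect is null in one direction only, so they do not apply. We know of no earlier counterexample to \eqref{eq-conj} in a continuous exponential family.

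\subsection{An overview of the results}

Table~\ref{tab-overview} summarizes the results. Each entry is a worst case over the parameters and over the monotone symmetric combining functions.

\begin{table}[ht]
\caption{\label{tab-overview}Worst-case non-coverage of the uncorrected interval. In the first two rows $n^+=t$ with $0<t<n$, and the densities also vary. The middle rows concern one exponential family satisfying $(C2)$ of \S~\ref{sec-family}, and $n$ also varies.}
\centering\small
\begin{tabular}{llll}
\hline
Model & Range & Worst case & Proposition\\
\hline
Monotone densities & $\alpha^{1/t}+\alpha^{1/(n-t)}\le1$ & $\le\alpha$ & \ref{prop-threshold}\\
 & $\alpha^{1/t}+\alpha^{1/(n-t)}>1$ & $>\alpha$ & \ref{prop-threshold}\\
\hline
Unbalanced tails & every $\alpha$ & $2\alpha-\alpha^2$ & \ref{prop-dichotomy}\\
Balanced tails & $\alpha\to0$, every fixed $K$ & $\alpha+O(\alpha^K)$ & \ref{prop-dichotomy}\\
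\hline
Normal & $(1-\alpha)^{n-1}<\alpha$ & $>\alpha$ & \ref{prop-normal}\\
 & $(1-\alpha)^{n-1}\ge\alpha$, $\alpha$ small & $\alpha$ & \ref{prop-normal}\\
\hline
\end{tabular}
\end{table}

The main result is the dichotomy in the middle rows. In a family whose two tails are of different orders, such as the exponential or any gamma scale family, the two ends of the interval can err almost independently, each with probability almost $\alpha$. The largest level per side that guarantees 95\% coverage for all $n$ and the whole class is then $1-\sqrt{0.95}\approx0.0253$. The sign-conditional bounds of \citet{HS24} are valid at level $0.05$ per side for the same class and the same families. Their conditioning therefore cannot be removed at that level of generality. In a family with comparable tails, such as the normal, the conjecture is true up to an error smaller than any power of $\alpha$, uniformly in $n$ and in the combining function.

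We fix notation in \S~\ref{sec-background}. We treat general monotone densities in \S~\ref{sec-monotone} and a fixed exponential family in \S~\ref{sec-family}. In \S~\ref{sec-disc} we say what is left open. The proofs of the propositions are in \S~\ref{sec-proofs}.

\section{Background on partial conjunction bounds}\label{sec-background}

Let $\alpha\in(0,1)$ and $n\ge2$. Let $p_i$ be the $p$-value for $\theta_i\le0$, and let $q_i=1-p_i$ be the $p$-value for the opposite direction. Their distribution functions are $F_i$ and $G_i$. We use two assumptions.
\begin{description}
\item[$(C0)$] For each $d$, the combining function $f:[0,1]^d\to[0,1]$ is Borel, symmetric and non-decreasing in each argument. It gives a valid $p$-value when its arguments are independent and uniform.
\item[$(C1)$] The $p_i$ are independent and have densities on $[0,1]$. The density of $p_i$ is non-increasing if $\theta_i>0$ and non-decreasing if $\theta_i\le0$.
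\end{description}
Assumption $(C0)$ is assumption $(A0)$ of \citet{HS24}. The monotonicity in $(C1)$ follows from a monotone likelihood ratio.

\paragraph{The bounds}
The PC $p$-values are $p^{r/n}=f(p_{(r)},\ldots,p_{(n)})$ and $q^{r/n}=f(q_{(r)},\ldots,q_{(n)})$, where parentheses denote increasing order statistics. The bound $l^+_\alpha$ is the largest $l\in\{0,\ldots,n\}$ such that $p^{r/n}\le\alpha$ for all $1\le r\le l$. The bound $l^-_\alpha$ is defined in the same way from $q^{r/n}$.

\paragraph{The two errors}
Put $\cP=\{i:\theta_i>0\}$, $\cN=\{j:\theta_j\le0\}$, $t=|\cP|$ and $m=|\cN|$. If $t=0$ or $m=0$, only one end of the interval can err, and \eqref{eq-conj} holds. Otherwise we write
\[
a=\alpha^{1/m},\qquad b=\alpha^{1/t},\qquad L=\log(1/\alpha).
\]
Call a Borel subset of $[0,1]^d$ an \emph{$\alpha$-region} if it is symmetric, is closed under decreasing coordinates, and has volume at most $\alpha$. By $(C0)$, the set $R_d=\{y\in[0,1]^d:f(y)\le\alpha\}$ is an $\alpha$-region. Define
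\begin{align*}
A&=\{p^{(t+1)/n}\le\alpha\}=\{p_\cI\in R_m\text{ for all }|\cI|=m\},\\
B&=\{q^{(m+1)/n}\le\alpha\}=\{q_\cI\in R_t\text{ for all }|\cI|=t\}.
\end{align*}
Then $\{l^+_\alpha>t\}\subseteq A$ and $\{l^-_\alpha>m\}\subseteq B$. \citet{HS24} also state their conjecture in the stronger form $\mP(A)+\mP(B)\le\alpha$. Our positive results bound this sum, and our counterexamples violate \eqref{eq-conj} itself.

The events $A$ and $B$ are contained in $\{p_\cN\in R_m\}$ and $\{q_\cP\in R_t\}$, respectively. Under $(C1)$ these last two events are independent, and each has probability at most $\alpha$. Hence
\begin{equation}\label{eq-sidak}
\mP(A)\le\alpha,\qquad \mP(B)\le\alpha,\qquad \Err\le2\alpha-\alpha^2 .
\end{equation}

\paragraph{The maximum $p$-value}
The function $f_{\max}(y_1,\ldots,y_d)=(\max_i y_i)^d$ of \citet{Wilkinson51} satisfies $(C0)$. Its PC $p$-values increase with $r$, so non-coverage is exactly the event $A\cup B$. Here $A=\{\max_i p_i\le a\}$ and $B=\{\min_i p_i\ge1-b\}$. If $a+b>1$, then
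\begin{equation}\label{eq-max}
\Err=\prod_{i=1}^nF_i(a)+\prod_{i=1}^n\{1-F_i(1-b)\}-\prod_{i=1}^n\{F_i(a)-F_i(1-b)\}.
\end{equation}

\paragraph{Exponential families}
Let $g$ be a density that is positive on an open interval and zero elsewhere. It generates the family $e^{\theta x-\psi(\theta)}g(x)$, with $\theta$ in $\Theta=\{\theta:\psi(\theta)<\infty\}$. Let $x(u)$ be the upper $u$-quantile of $g$, which is continuous and strictly decreasing on $(0,1)$. The right-tailed $p$-value has distribution function
\begin{equation}\label{eq-family}
F_\theta(u)=\int_0^u e^{\theta x(v)-\psi(\theta)}\,dv ,
\end{equation}
so independent observations from the family satisfy $(C1)$. Adding a constant to $x$ does not change $F_\theta$.

\paragraph{Two volume inequalities}
Let $D\subseteq[0,1]^d$ be a non-empty Borel set. The Loomis--Whitney inequality, in the form given by \citet{Finner92}, states that for every $k\ge0$,
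\begin{equation}\label{eq-LW}
\vol\{y\in[0,1]^{d+k}:y_\cI\in D\text{ for all }|\cI|=d\}\le\vol(D)^{(d+k)/d}.
\end{equation}
The Brunn--Minkowski inequality \citep{Gardner02} gives, for $\delta\ge0$,
\begin{equation}\label{eq-BM}
\vol(D+[-\delta,0]^d)^{1/d}\ge\vol(D)^{1/d}+\delta .
\end{equation}

\section{Coverage under monotone densities}\label{sec-monotone}

\subsection{The exact range of validity}

A PC test is conservative when the non-null $p$-values are not small. The first proposition quantifies this for all combining functions at once, and it explains why $f_{\max}$ is the natural source of counterexamples.

\begin{proposition}\label{prop-extremal}
Under $(C0)$ and $(C1)$, with $t,m\ge1$,
\[
\mP(A)\le\alpha\prod_{i\in\cP}F_i(a),\qquad \mP(B)\le\alpha\prod_{j\in\cN}G_j(b).
\]
For $f_{\max}$, the first bound is attained if the $p$-values in $\cN$ are uniform, and the second if those in $\cP$ are uniform.
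\end{proposition}

Thus $\mP(A)$ can be close to $\alpha$ only if the $p$-values in $\cP$ usually all lie below $a$. For $B$ to occur with $f_{\max}$, they must all lie above $1-b$. The two requirements are compatible when $a+b>1$. This turns out to be the exact condition for the whole class.

\begin{proposition}\label{prop-threshold}
Fix $\alpha\in(0,1)$ and $t,m\ge1$.
\begin{enumerate}[(i)]
\item If $\alpha^{1/t}+\alpha^{1/m}\le1$, then $\mP(A)+\mP(B)\le\alpha$ under $(C0)$ and $(C1)$.
\item If $\alpha^{1/t}+\alpha^{1/m}>1$, there are a continuous exponential family with bounded support and a vector $\theta$ with $t$ positive and $m$ negative entries for which $f_{\max}$ has $\Err>\alpha$.
\end{enumerate}
\end{proposition}

For $\alpha=0.05$, the values of $\alpha^{1/k}$ for $k=1,\ldots,7$ are $0.050$, $0.224$, $0.368$, $0.473$, $0.549$, $0.607$ and $0.652$. The uncorrected interval therefore has 95\% coverage under $(C0)$ and $(C1)$ whenever $n\le8$. It can fail for every $n\ge9$.

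\subsection{An example with large non-coverage}\label{subsec-example}

Let $t=m=n/2$, with $a=b>1/2$. Let the $p$-values be uniform on $[0,a]$ in $\cP$ and uniform on $[1-a,1]$ in $\cN$. Assumption $(C1)$ holds, and \eqref{eq-max} gives
\begin{equation}\label{eq-example}
\Err=1-\big\{1-(2-\alpha^{-2/n})^{n/2}\big\}^2 .
\end{equation}
This tends to the upper bound in \eqref{eq-sidak} at rate $1/n$; see Table~\ref{tab-example}. By the construction in \S~\ref{proof-threshold} and its mirror image, these values can be approached with continuous exponential families, one for $\cP$ and another for $\cN$.

\begin{table}[ht]
\caption{\label{tab-example}The non-coverage probability \eqref{eq-example} at $\alpha=0.05$.}
\centering
\begin{tabular}{lcccccc}
\hline
$n$ & 40 & 56 & 100 & 200 & 1000 & $\infty$\\
$\Err$ & 0.058 & 0.069 & 0.081 & 0.089 & 0.096 & 0.0975\\
\hline
\end{tabular}
\end{table}

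\section{Coverage in a fixed exponential family}\label{sec-family}

The families in \S~\ref{sec-monotone} were chosen to suit $n$ and $\alpha$. We now fix one family \eqref{eq-family}, shared by all studies, and define
\[
\Delta_n(\alpha)=\sup\{\Err:\theta\in\Theta^n,\ f\text{ satisfies }(C0)\},\qquad \Delta(\alpha)=\sup_{n\ge2}\Delta_n(\alpha).
\]
Taking $\theta=0$ and $f_{\max}$ shows that $\Delta_n(\alpha)\ge\alpha$.

\subsection{A dichotomy determined by the tails}

Normalize $x(1/2)=0$. For $0<u\le1/2$, measure the two tails by $x^+(u)=x(u)$ and $x^-(u)=-x(1-u)$. We assume that they decay at least exponentially, in the following uniform sense.
\begin{description}
\item[$(C2)$] There is a constant $D_0$ such that $x^\pm(u/2)-x^\pm(u)\le D_0$ for all $0<u\le1/2$.
\end{description}
A tail meets this condition if it is bounded or if its hazard rate is bounded away from zero. Hence $(C2)$ holds for every log-concave density, every gamma density, and every density on a bounded interval.

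We call the family \emph{balanced} if
\[
\rho(u)=\frac{1+x^+(u)}{1+x^-(u)}
\]
is bounded away from $0$ and $\infty$ on $(0,1/2]$, and \emph{unbalanced} otherwise. Symmetric densities and densities with bounded support give balanced families. A density supported on a half-line gives an unbalanced one.

\begin{proposition}\label{prop-dichotomy}
Let the statistics be independent and come from one exponential family satisfying $(C2)$.
\begin{enumerate}[(i)]
\item If the family is unbalanced, then $\Delta(\alpha)=2\alpha-\alpha^2$ for every $\alpha\in(0,1)$. The supremum is approached with $f_{\max}$.
\item If the family is balanced, then for every $K\ge2$ there is $\alpha_0>0$, depending only on $K$ and the family, with the following property. For all $\alpha\le\alpha_0$, all $n$ and $\theta$, and all $f$ satisfying $(C0)$, we have $\mP(A)+\mP(B)\le\alpha+\alpha^K$. In particular, $\alpha\le\Delta(\alpha)\le\alpha+\alpha^K$.
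\end{enumerate}
\end{proposition}

Part (i) applies to tests on exponential failure rates and to chi-squared tests on normal variances with common degrees of freedom. Part (ii) applies to tests on normal means with known variances.

The reason for the dichotomy is as follows. By Proposition~\ref{prop-extremal}, $\mP(B)$ is close to $\alpha$ only if the negative effects remove the smallest $p$-values from $\cN$. In a family with a long right tail and a short left tail, a slight negative effect does this while hardly moving the largest $p$-values. The test based on $f_{\max}$ does not notice the effect, so $\mP(A)$ can also stay close to $\alpha$.

In a balanced family, an effect that thins one tail also thickens the other, and it moves the order statistics in between. No symmetric monotone test can overlook such a change. This is a sharp threshold phenomenon of the kind found by \citet{FK96} and, for Gaussian shifts, by \citet{KMS12}. We need a version for unequal effects and very small probabilities, and we prove it directly in Lemmas~\ref{lem-spread} and~\ref{lem-envelope}.

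\subsection{Normal test statistics}

The error term in Proposition~\ref{prop-dichotomy}(ii) cannot be deleted, even for the normal family.

\begin{proposition}\label{prop-normal}
\begin{enumerate}[(i)]
\item Suppose the family satisfies $(C2)$ and $\Theta$ is unbounded. For every $\alpha\in(0,1)$, if $(1-\alpha)^{n-1}<\alpha$, then $\Delta_n(\alpha)>\alpha$.
\item For the family $N(\theta,1)$ there is $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. If $(1-\alpha)^{n-1}\ge\alpha$, then $\mP(A)+\mP(B)\le\alpha$ for all $\theta$ and all $f$ satisfying $(C0)$, and so $\Delta_n(\alpha)=\alpha$.
\end{enumerate}
\end{proposition}

At small levels, then, the conjecture holds for the whole class with normal statistics exactly when $n\le1+\log\alpha/\log(1-\alpha)$. At $\alpha=0.05$, part (i) gives a normal counterexample for every $n\ge60$. The excess in that counterexample is at most $\alpha^{n-1}$. It rules out an exact theorem for the class, but has no practical effect.

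\section{Concluding remarks}\label{sec-disc}

Our counterexamples use $f_{\max}$. As a global test it is most powerful against $p$-values that are uniform on $[0,\alpha^{1/d}]$, but it is inadmissible within an exponential family, because its acceptance region is not convex \citep{Birnbaum54,Owen09}. We have not shown that the Fisher or Simes intervals ever undercover. The positive parts of Propositions~\ref{prop-threshold}, \ref{prop-dichotomy} and~\ref{prop-normal} apply to them. The negative parts show that a proof of \eqref{eq-conj} for these functions and all $n$ must use more than monotonicity and symmetry.

Proposition~\ref{prop-threshold}, the example in \S~\ref{subsec-example} and Proposition~\ref{prop-normal}(i) are explicit at every level. The other results are less explicit. The construction for Proposition~\ref{prop-dichotomy}(i) needs very large $n$ to come close to its limit. We have not computed the constants $\alpha_0$, and we do not claim that they reach $0.05$. A good numerical bound on $\Delta(0.05)$ for the normal family remains to be found.

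\appendix

\section{Proofs}\label{sec-proofs}

We use three facts throughout.

\emph{Mixtures.} By Khintchine's representation, a non-increasing density on $[0,1]$ is a mixture of the uniform densities on $[0,c]$, $0<c\le1$. An inequality that is affine in each $F_i$ therefore holds under $(C1)$ if it holds whenever $p_i\sim U[0,c_i]$ for $i\in\cP$ and $q_j\sim U[0,c_j]$ for $j\in\cN$.

\emph{Tails.} Iterating $(C2)$ gives
\begin{equation}\label{eq-tail}
x^\pm(v)\le x^\pm(u)+D_0\{1+\log_2(u/v)\},\qquad 0<v\le u\le1/2 .
\end{equation}
In particular $\psi$ is finite, and hence smooth, near $0$.

\emph{Reflection.} Exchanging $p$ and $q$ exchanges $(\cP,t,b,B)$ with $(\cN,m,a,A)$. In an exponential family it changes the sign of $\theta$ and exchanges $x^+$ with $x^-$, so it preserves $(C2)$ and balance. To make this symmetry exact, we allow $\theta_i=0$ for $i\in\cP$. This only strengthens the upper bounds. In the lower bounds, such a zero can be replaced by a small positive number, since \eqref{eq-max} is continuous in $\theta_i$ at $0$.

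\subsection{Proof of Proposition~\ref{prop-extremal}}

\begin{proof}
By reflection it suffices to consider $A$. This event is decreasing in $p$, so its probability can only increase if the $p$-values in $\cN$ are replaced by uniform ones. We may also take $p_i\sim U[0,c_i]$ for $i\in\cP$.

Let $\cJ=\{i\in\cP:c_i>a\}$. The joint density of $p_{\cN\cup\cJ}$ is at most $\prod_{i\in\cJ}c_i^{-1}$. On $A$, every $m$ of these coordinates form a point of $R_m$. By \eqref{eq-LW},
\[
\mP(A)\le\alpha^{(m+|\cJ|)/m}\prod_{i\in\cJ}c_i^{-1}=\alpha\prod_{i\in\cJ}\frac a{c_i}=\alpha\prod_{i\in\cP}F_i(a).
\]
For $f_{\max}$ we have $\mP(A)=\prod_{i=1}^nF_i(a)$, which gives the case of equality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-threshold}}\label{proof-threshold}

\begin{proof}
(i) Take $p_i\sim U[0,c_i]$ for $i\in\cP$ and $q_j\sim U[0,c_j]$ for $j\in\cN$. Let $c=\max_{i\in\cP}c_i$, attained at $i_0$. Let $c'=\max_{j\in\cN}c_j$ and $\delta=1-c'$.

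To bound $\mP(A)$ we may replace each $p_j$, $j\in\cN$, by a stochastically smaller $U[\delta,1]$ variable. Put $D=R_m\cap[\delta,1]^m$ and $v=\vol(D)^{1/m}$. If $D$ is empty, then $\mP(A)=0$. Otherwise $D+[-\delta,0]^m\subseteq R_m$, and \eqref{eq-BM} gives $v+\delta\le a$.

Consider the values of $(p_{i_0},p_\cN)\in[0,1]\times[\delta,1]^m$ that can occur on $A$. Those with $p_{i_0}<\delta$ have $p_\cN\in D$, so their volume is at most $\delta v^m$. Those with $p_{i_0}\ge\delta$ have every $m$ of their coordinates in $D$, so by \eqref{eq-LW} their volume is at most $v^{m+1}$. The joint density is at most $1/(c\,c'^m)$. Since $(a+c'-1)/c'\le a$,
\[
\mP(A)\le\frac{(v+\delta)v^m}{c\,c'^m}\le\frac ac\Big(\frac{a+c'-1}{c'}\Big)^m\le\alpha\,\frac{a+c'-1}{cc'} .
\]
By reflection, either $\mP(B)=0$ or $\mP(B)\le\alpha(b+c-1)/(cc')$. If one of the two probabilities is zero, the claim follows from \eqref{eq-sidak}. Otherwise $a+b\le1$ gives
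\[
\mP(A)+\mP(B)\le\alpha\,\frac{c+c'-1}{cc'}\le\alpha,
\]
because $(1-c)(1-c')\ge0$.

(ii) Let $\gamma=a+b-1\in(0,a)$. If the $p$-values are uniform on $[0,1]$ in $\cP$ and on $[1-b,1]$ in $\cN$, then \eqref{eq-max} equals
\[
\alpha+(a^t-\gamma^t)(\gamma/b)^m>\alpha .
\]
Now take $x(u)=k\max(1-b-u,0)-u/k$ with $k>0$. This function is strictly decreasing and piecewise linear, so it is the upper quantile function of a positive density on a bounded interval. As $k\to\infty$, the distribution $F_{-1}$ in \eqref{eq-family} tends to $U[1-b,1]$. For large $k$, the choice $\theta_j=-1$ on $\cN$ and sufficiently small $\theta_i>0$ on $\cP$ therefore gives $\Err>\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-dichotomy}(i)}

\begin{proof}
The upper bound is \eqref{eq-sidak}. For the lower bound, by reflection we may assume that $\rho(u_k)\to\infty$ along some sequence. Then $u_k\to0$. Put
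\[
\beta=\beta_k=\big[\{1+x^+(u_k)\}\{1+x^-(u_k)\}\big]^{-1/2}.
\]
As $k\to\infty$, we have $\beta\{1+x^-(u_k)\}\to0$, $\beta x^+(u_k)\to\infty$ and $\psi(-\beta)\to0$.

Fix an integer $r\ge1$, and let $t=\lceil L/u_k\rceil$ and $m=rt$. Use $f_{\max}$, with parameter $0$ on $\cP$ and $-\beta$ on $\cN$. Write $F=F_{-\beta}$. We have $1-a\le1-b\le L/t\le u_k$, so $a+b>1$ for large $k$. Also $m(1-a)\to L$ and $u_k/(1-a)\to r$.

For the small $p$-values in $\cN$,
\[
mF(1-b)\le rL\,e^{-\beta x^+(u_k)-\psi(-\beta)}\to0 .
\]
For the large ones,
\[
1-F(a)=(1-a)e^{-\psi(-\beta)}\int_0^1e^{\beta x^-((1-a)z)}\,dz .
\]
For large $k$, \eqref{eq-tail} gives $0\le x^-((1-a)z)\le x^-(u_k)+D_0\{1+\log_2(2r/z)\}$. The integral therefore tends to $1$, and $m\{1-F(a)\}\to L$.

The three products in \eqref{eq-max} now have the limits
\begin{gather*}
a^tF(a)^m\to\alpha^{1+1/r},\qquad b^t\{1-F(1-b)\}^m\to\alpha,\\
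(a+b-1)^t\{F(a)-F(1-b)\}^m\to\alpha^{2+1/r}.
\end{gather*}
Hence $\Delta(\alpha)\ge\alpha+(1-\alpha)\alpha^{1+1/r}$. Let $r\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-dichotomy}(ii)}

We split the rejection event according to whether some null $p$-value falls below a threshold $w$. Lemma~\ref{lem-condition} treats the part where one does. Lemmas~\ref{lem-spread} and~\ref{lem-envelope} treat the other part, and Lemma~\ref{lem-main} combines the two.

\begin{lemma}\label{lem-condition}
Let $y_1,\ldots,y_d$ be independent with non-decreasing densities on $[0,1]$. Let $R$ be an $\alpha$-region and $w\in(0,1)$. Then
\[
\mP(y\in R,\ \min_jy_j\le w)\le\frac{\alpha}{1-(1-w)^d}\,\mP(\min_jy_j\le w).
\]
\end{lemma}

\begin{proof}
Let $\cJ=\{j:y_j\le w\}$. We may assume $\mP(\cJ\ne\emptyset)>0$. Let $r(k)$ be the probability of $R$ for independent coordinates, of which $k$ are $U[0,w]$ and the others are $U[w,1]$. This is non-decreasing in $k$. Given $\cJ$, the $y_j$ are independent and stochastically larger than these uniforms, so $\mP(y\in R\mid\cJ)\le r(|\cJ|)$.

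The odds $o_j$ of the event $y_j\le w$ are at most $o=w/(1-w)$. The probability $\mP(|\cJ|=k)$ is proportional to the elementary symmetric polynomial $E_k$ in $o_1,\ldots,o_d$, and $(k+1)E_{k+1}\le(d-k)\,o\,E_k$. So if $Z\sim\mathrm{Bin}(d,w)$, the ratio $\mP(|\cJ|=k)/\mP(Z=k)$ is non-increasing in $k$. This likelihood ratio order is preserved by restriction to $k\ge1$. Therefore
\[
\mP(y\in R\mid\cJ\ne\emptyset)\le\mE\{r(Z)\mid Z\ge1\}\le\frac{\vol(R)}{1-(1-w)^d}.\qedhere
\]
\end{proof}

Let $\sigma(z)=1/(1+e^{-z})$ and $z_w=\log\{(1-w)/w\}$, so that $\sigma$ maps $[-z_w,z_w]$ onto $[w,1-w]$. Since $|(\log\sigma')'|\le1$,
\begin{equation}\label{eq-sigma}
\sigma'(z+r)\ge e^{-|r|}\sigma'(z)\quad\text{for all }z,r .
\end{equation}
The next lemma is the only place where balance is used.

\begin{lemma}\label{lem-spread}
Let the family be balanced and satisfy $(C2)$. For every $M\ge1$ there is $\eta\in(0,1/2)$ with the following property. If $0<w\le1/4$, and $\bar F$ is a finite average of functions $F_\theta$ with $\theta\le0$ such that $\bar F(w)\le\eta w$, then
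\begin{equation}\label{eq-spread}
\bar F(\sigma(z))\le\sigma\Big(z-\frac M{1+z_w-|z|}\Big)\quad\text{for }|z|\le z_w .
\end{equation}
\end{lemma}

\begin{proof}
First consider a single function $F=F_{-\beta}$ with $\beta\ge0$, which is convex. Put $u=\sigma(z)$, $\bar u=\min(u,1-u)$ and $S(u)=\logit u-\logit F(u)$. We must show that $S(u)\ge M/(1+z_w-|z|)$. Choose $\epsilon\in(0,1/2)$ with $(1-\epsilon)^2/\epsilon\ge e^M$.

\emph{Case 1: $F(1-\epsilon)\le\epsilon$.} For $u\le1-\epsilon$, convexity gives $F(u)\le\epsilon u/(1-\epsilon)$, and $1-F(u)\ge1-\epsilon$. For $u\ge1-\epsilon$, it gives $1-F(u)\ge(1-\epsilon)(1-u)/\epsilon$, and $F(u)\le u$. In both ranges $S(u)\ge M$.

\emph{Case 2: $F(1-\epsilon)>\epsilon$.} Here $c$ and $C$ denote positive constants that depend only on $M$ and the family. The non-decreasing density $e^{-\beta x(v)-\psi(-\beta)}$ exceeds $\epsilon$ at $v=1-\epsilon$, and is at most $2/\epsilon$ at $v=1-\epsilon/2$. Comparing these values gives $\beta\le C$. The first of them then gives $\psi(-\beta)\le C$. Since $\psi$ is convex, is smooth near $0$, and has $\psi(0)=0$, it follows that $|\psi(-\beta)|\le C\beta$.

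The number $e^{S(u)}$ is the average of $e^{-\beta x(v)}$ over $(u,1)$ divided by its average over $(0,u)$. The value $e^{-\beta x(u)}$ lies between these averages. Considering the subintervals $(3/4,1)$ and $(0,1/4)$, respectively, we get
\begin{align*}
e^{S(u)}&\ge1+\tfrac14\big(e^{\beta x^-(1/4)}-1\big)&&\text{if }u\le1/2,\\
e^{-S(u)}&\le1-\tfrac14\big(1-e^{-\beta x^+(1/4)}\big)&&\text{if }u\ge1/2 .
\end{align*}
As $\beta\le C$, these give $S(u)\ge c\beta$.

For $u\le1/2$ we also have $F(u)\le ue^{-\beta x(u)-\psi(-\beta)}$ and $1-F(u)\ge1-u$. For $u\ge1/2$ we have $1-F(u)\ge(1-u)e^{-\beta x(u)-\psi(-\beta)}$ and $F(u)\le u$. In both ranges $S(u)\ge\beta|x(u)|-C\beta$. Together with $S(u)\ge c\beta$, this gives $\beta\{1+|x(u)|\}\le CS(u)$. By balance,
\begin{equation}\label{eq-S}
\beta\{1+x^+(\bar u)\}\le C\,S(u).
\end{equation}

On the other hand, $\eta w\ge F(w)\ge(w/2)e^{-\beta x^+(w/2)-\psi(-\beta)}$. Use \eqref{eq-tail}, then the inequality $0\le\log(\bar u/w)\le z_w-|z|$, and then \eqref{eq-S}:
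\begin{align*}
\log\frac1{2\eta}&\le\beta\{x^+(w/2)+C\}\le C\beta\{1+x^+(\bar u)+\log(\bar u/w)\}\\
&\le C\,(1+z_w-|z|)\,S(u).
\end{align*}
For sufficiently small $\eta$ this proves \eqref{eq-spread} for a single function.

\emph{Averages.} Let $\eta'$ be the constant just obtained, with $2M$ in place of $M$. Put $\epsilon'=1/(1+e^M)$ and $\eta=\epsilon'\eta'$. By Markov's inequality, the functions with $F_\theta(w)\le\eta'w$ carry weight at least $1-\epsilon'$ in $\bar F$. The others satisfy $F_\theta(u)\le u$. With $\tau=M/(1+z_w-|z|)\le M$, inequality \eqref{eq-sigma} gives
\begin{align*}
\sigma(z)-\bar F(\sigma(z))&\ge(1-\epsilon')\{\sigma(z)-\sigma(z-2\tau)\}\\
&\ge(1-\epsilon')(1+e^{-M})\{\sigma(z)-\sigma(z-\tau)\}=\sigma(z)-\sigma(z-\tau).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem-envelope}
Let the family be balanced and satisfy $(C2)$. For all $K\ge1$ and $\kappa>0$ there are $\eta,\alpha_0>0$ with the following property. Suppose that $\alpha\le\alpha_0$, $0<w\le1/4$ and $\kappa L\le dw\le L/2$. Let $y_j\sim F_{\theta_j}$, $j=1,\ldots,d$, be independent with $\theta_j\le0$, and suppose that $\bar F=d^{-1}\sum_jF_{\theta_j}$ satisfies $\bar F(w)\le\eta w$. Then every $\alpha$-region $R$ satisfies
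\[
\mP(y\in R,\ \min_jy_j>w)\le\alpha^K .
\]
\end{lemma}

\begin{proof}
For each integer $k\ge1$, write the set $\{z:k-1\le z_w-|z|\le k\}$ as a union of at most $2k$ closed intervals of length at most $1/k$. Call these the cells of order $k$. The cells of all orders cover $[-z_w,z_w]$. To a cell $[z,z']$ of order $k$ attach the point $\xi=z-1/k$. Let $N_y(u)=|\{j:y_j\le u\}|$.

We use Theorem~1 of \citet{Hoeffding63}. For a sum of $d$ independent indicators with average mean at most $\mu<\gamma$, the probability of being at least $d\gamma$ is at most $\exp\{-d\kl(\gamma,\mu)\}$. Here $\kl$ is the Bernoulli Kullback--Leibler divergence. The analogous bound holds for the lower tail.

Let $\phi(r)=r-1+e^{-r}=r^2\int_0^1(1-v)e^{-rv}\,dv$, so that $\phi(r/k)\ge\phi(r)/k^2$ for $r>0$. For a cell of order $k$ we have $|\xi|\le z_w-k+2$, and hence $\sigma'(\xi)\ge we^{k-2}/4$. Also $e^k\ge(e^3/27)k^3$. By \eqref{eq-sigma},
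\begin{align}
d\kl\big(\sigma(\xi),\sigma(\xi\pm r/k)\big)&=d\int_0^{r/k}(r/k-v)\,\sigma'(\xi\pm v)\,dv\nonumber\\
&\ge d\,\sigma'(\xi)\,\phi(r/k)\ \ge\ k\kappa L\,\phi(r)/40 .\label{eq-kl}
\end{align}

\emph{An upper envelope for $y$.} Choose $r$ with $\kappa\phi(r)/40\ge K+1$. Take $\eta$ from Lemma~\ref{lem-spread} with $M=2r+4$. For a cell of order $k$,
\[
\bar F(\sigma(z'))\le\sigma\big(z'-M/(2k)\big)\le\sigma(\xi-r/k).
\]
Let $E$ be the event that $N_y(\sigma(z'))\le d\sigma(\xi)$ for every cell. By \eqref{eq-kl}, for small $\alpha$,
\[
\mP(E^c)\le\sum_{k\ge1}2k\,\alpha^{k(K+1)}\le\alpha^K .
\]

\emph{A lower envelope for uniform points.} Let $V$ be the set of $v\in[0,1-w]^d$ such that $N_v(\sigma(z))\ge d\sigma(\xi)$ for every cell. If $v$ is uniform on $[0,1-w]^d$, each coordinate is at most $\sigma(z)$ with probability at least $\sigma(z)=\sigma(\xi+1/k)$. By \eqref{eq-kl} with $r=1$, for small $\alpha$,
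\[
\mP(v\notin V)\le\sum_{k\ge1}2k\,\alpha^{k\kappa\phi(1)/40}\le\tfrac12 .
\]
Consequently, again for small $\alpha$,
\[
\vol(V)\ge\tfrac12(1-w)^d\ge\tfrac12e^{-4dw/3}\ge\tfrac12\alpha^{2/3}>\alpha .
\]

\emph{Comparison.} Suppose that $E$ occurs and $\min_jy_j>w$, and let $v\in V$. Then $N_y(u)\le N_v(u)$ for all $u$. Indeed, $N_y(u)=0$ for $u\le w$, and $N_v(u)=d$ for $u\ge1-w$. Any other $u$ lies in $[\sigma(z),\sigma(z')]$ for some cell, and then $N_y(u)\le d\sigma(\xi)\le N_v(u)$.

It follows that $v_{(j)}\le y_{(j)}$ for all $j$. If $y$ were in $R$, we would have $V\subseteq R$, contradicting $\vol(R)\le\alpha$. The event in the lemma is therefore contained in $E^c$.
\end{proof}

In view of \eqref{eq-sidak}, the next lemma implies Proposition~\ref{prop-dichotomy}(ii).

\begin{lemma}\label{lem-main}
Let the family be balanced and satisfy $(C2)$, and let $K\ge2$. There is $\alpha_0>0$ such that for $\alpha\le\alpha_0$, all $t,m\ge1$, all $\theta$ and all $f$ satisfying $(C0)$,
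\[
\mP(A)+\mP(B)>\alpha\quad\Longrightarrow\quad\min\{\mP(A),\mP(B)\}\le\alpha^K .
\]
\end{lemma}

\begin{proof}
Suppose that the sum exceeds $\alpha$ and both terms exceed $\alpha^K$. All constants below, and all requirements that $\alpha$ be small, depend only on $K$ and the family.

By reflection assume $t\le m$, so that $a\ge b$. Proposition~\ref{prop-threshold}(i) gives $a+b>1$, and hence $a>1/2$. Put $w=(1-a)/2<1/4$. Since $a\log(1/a)\le1-a\le\log(1/a)$,
\begin{equation}\label{eq-w}
L/4\le mw\le L/2 .
\end{equation}
Define
\begin{align*}
\bar F&=\frac1m\sum_{j\in\cN}F_j,& h_\cN&=\prod_{j\in\cN}\{1-F_j(w)\},\\
\bar G&=\frac1t\sum_{i\in\cP}G_i,& h_\cP&=\prod_{i\in\cP}\{1-G_i(w)\}.
\end{align*}
All these distribution functions are convex, and a convex $F$ with $F(0)=0$ satisfies $1-F(2w)\le\{1-F(w)\}^2$. As $1-b\ge1-a=2w$, Proposition~\ref{prop-extremal} gives
\begin{equation}\label{eq-h}
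\mP(B)\le\alpha h_\cN^2,\qquad \mP(A)\le\alpha h_\cP^2 .
\end{equation}

\emph{Step 1. For each $\kappa\in(0,1/4]$ there is $\eta(\kappa)\in(0,1)$ such that, for small $\alpha$, the inequality $mw\ge\kappa L$ implies $\bar F(w)>\eta(\kappa)w$, and $tw\ge\kappa L$ implies $\bar G(w)>\eta(\kappa)w$.}

Choose $\eta=\eta(\kappa)\le\kappa/2$ so that Lemma~\ref{lem-envelope} holds with exponent $K+3$, both for the family and for its reflection. Suppose that $mw\ge\kappa L$ and $\bar F(w)\le\eta w$, and write $h=h_\cN$. Then $h\ge e^{-2\eta mw}\ge\alpha^{\kappa/2}$, whereas $(1-w)^m\le\alpha^\kappa$. For small $\alpha$ this gives $\{1-(1-w)^m\}^{-1}\le1+h/2$. Lemmas~\ref{lem-condition} and~\ref{lem-envelope}, applied to $p_\cN$ and $R_m$, yield
\[
\mP(A)\le\alpha(1-h)(1+h/2)+\alpha^{K+3}.
\]
Adding the first bound in \eqref{eq-h},
\[
\alpha<\mP(A)+\mP(B)\le\alpha-\tfrac12\alpha h(1-h)+\alpha^{K+3}.
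\]
Since $h\ge\alpha$, we get $1-h\le2\alpha^{K+1}$. Then $\mP(A)\le3\alpha^{K+2}+\alpha^{K+3}\le\alpha^K$, contrary to assumption.

The second implication follows by the same argument applied to $q_\cP$ and $R_t$. It uses $tw\le mw\le L/2$ and the second bound in \eqref{eq-h}.

\emph{Step 2. The ratio $m/t$ is bounded.} Let $\eta_1=\eta(1/4)$. By \eqref{eq-w} and Step 1, $\bar F(w)>\eta_1w$. By convexity, $\bar F(1-b)\ge\eta_1(1-b)$. Proposition~\ref{prop-extremal} gives
\[
\alpha^K<\mP(B)\le\alpha\, e^{-\eta_1m(1-b)} .
\]
Hence $m(1-b)\le CL$, where $C=K/\eta_1\ge1$. If $b<1/2$, then $m\le2CL$, and \eqref{eq-w} gives $b>1-a\ge L/(2m)\ge1/(4C)$. So $b\ge1/(4C)$ in every case. Since $L/t=\log(1/b)\le(1-b)/b$, we conclude that $m/t\le4C^2$.

\emph{Step 3. Conclusion.} By Step 2 and \eqref{eq-w}, $tw\ge\kappa L$ with $\kappa=1/(16C^2)$. Step 1 then gives $\bar G(w)>\eta_2w$, where $\eta_2=\eta(\kappa)$. Thus $h_\cP\le\alpha^{\kappa\eta_2}$ and $h_\cN\le\alpha^{\eta_1/4}$. By \eqref{eq-h},
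\[
\mP(A)+\mP(B)\le\alpha\big(\alpha^{2\kappa\eta_2}+\alpha^{\eta_1/2}\big).
\]
For small $\alpha$ this is at most $\alpha$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-normal}}

\begin{proof}
(i) By reflection assume $(-\infty,0]\subseteq\Theta$. Take $m=1$ and $t=n-1$. Then $a=\alpha$, and the hypothesis says that $1-b<\alpha$. Use $f_{\max}$, with parameter $0$ on $\cP$ and $-\beta$ on $\cN$. Write $F=F_{-\beta}$ and $\gamma=\alpha+b-1\in(0,\alpha)$. By \eqref{eq-max},
\[
\Err\ge\alpha-\alpha F(1-b)+(\alpha^t-\gamma^t)F(\alpha).
\]
Fix $v\in(1-b,\alpha)$. As $\beta\to\infty$,
\[
\frac{F(1-b)}{F(\alpha)}\le\frac{1-b}{\alpha-v}\,e^{-\beta\{x(1-b)-x(v)\}}\to0 .
\]
So $\Err>\alpha$ for large $\beta$.

(ii) Suppose that $(1-\alpha)^{n-1}\ge\alpha$ and $\mP(A)+\mP(B)>\alpha$, with $\alpha$ small. Then $n\le1+L/\alpha\le\alpha^{-2}$, and $a,b\le1-\alpha$. Proposition~\ref{prop-threshold}(i) gives $a+b>1$. Hence $a,b>\alpha$, which means that $t,m\ge2$.

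Put $K=2400$. By Lemma~\ref{lem-main} and reflection, we may assume $\mP(B)\le\alpha^{K+1}$. Let $\epsilon=\mP(\min_{i\in\cP}q_i\le\alpha)$. Since $a\le1-\alpha$, Proposition~\ref{prop-extremal} gives $\mP(A)\le\alpha(1-\epsilon)$. Therefore
\begin{equation}\label{eq-eps}
\alpha\epsilon<\mP(B)\le\alpha^{K+1},\qquad \mP(A)>\alpha(1-\alpha^K).
\end{equation}
We obtain a contradiction by showing that $\mP(B)\le\alpha\epsilon$. Let $E$ be the event that at least two indices $i\in\cP$ have $q_i\le1-\alpha^4$.

\emph{The probability of $E$.} Let $\nu=\min_{i\in\cP}\theta_i$, and recall that $G_i(u)=\Phi(\Phi^{-1}(u)-\theta_i)$. We use $\Phi(-y)\le e^{-y^2/2}$ for $y\ge0$, and $\Phi(-y)\ge e^{-0.6y^2}$ for large $y$. The first bound shows that $|\Phi^{-1}(\alpha)|$ and $\Phi^{-1}(1-\alpha^4)$ are at most $3\sqrt L$. By the second and \eqref{eq-eps},
\[
\exp\{-0.6(\nu+3\sqrt L)^2\}\le\epsilon\le\alpha^K .
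\]
This forces $\nu\ge60\sqrt L$. Thus $3\sqrt L\le\nu/20$, and the same display gives $\epsilon\ge e^{-0.7\nu^2}$. It follows that
\[
\mP(E)\le n^2\,\Phi(-0.95\nu)^2\le\alpha^{-4}e^{-0.9\nu^2}\le\alpha^{-4}e^{-0.2\nu^2}\epsilon\le\alpha\epsilon/2 .
\]

\emph{The probability of $B\setminus E$.} The point $(\alpha,1-\alpha^4,\ldots,1-\alpha^4)$ is not in $R_t$. Otherwise $R_t$ would contain every point whose minimum is at most $\alpha$ and whose maximum is at most $1-\alpha^4$. These points have volume at least
\[
1-(1-\alpha)^t-t\alpha^4\ge2\alpha-2\alpha^2>\alpha .
\]
On $B\setminus E$ there are $t-1$ indices in $\cP$ with $q_i>1-\alpha^4$. Adding any one other index gives a point of $R_t$, so every other index has $q_i<\alpha$. By independence,
\[
\mP(B\setminus E)\le\epsilon h,\qquad\text{where } h=\mP(\min_{j\in\cN}p_j>1-\alpha).
\]

No point of $R_m$ has all its coordinates above $1-\alpha$. Otherwise, since $1-\alpha\ge a$, the set $R_m$ would contain a cube of volume greater than $\alpha$. Lemma~\ref{lem-condition} with $w=1-\alpha$ therefore gives $\mP(A)\le\alpha(1-h)/(1-\alpha^m)$. By \eqref{eq-eps} and $m\ge2$,
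\[
h\le\alpha^m+\alpha^K\le\alpha/2 .
\]
Hence $\mP(B)\le\mP(E)+\epsilon h\le\alpha\epsilon$, contradicting \eqref{eq-eps}.
\end{proof}

\end{document}
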